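# The Sharp Order of the Period in Circulant Covariance Extension by Unilateral ARMA Models, for Well-Conditioned Data and Numerators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circulant covariance extension yields a recursive (unilateral) ARMA model only if the denominator of the spectrum stays nonnegative between the sampling frequencies. We determine how long the period must be for this to happen. Suppose that the Toeplitz matrix of the lags $c_0,\dots,c_n$ has condition number at most $\kappa>1$, and that the prescribed numerator has dynamic range at most $\sigma$. For fixed $\kappa$ and $\sigma$, and for every such numerator, the period needed for the worst data has exact order $n^{(4/\pi)\arctan\sqrt\kappa}$. The same exponent governs the worst stability margin on the integer line. If the numerator is unrestricted and may depend on the data, a period linear in $n$ suffices. The upper bounds on the period hold for vector processes with matrix numerators, with constants independent of the dimension. The lower bound holds in every dimension for scalar numerators.

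## I. Introduction

Rational covariance extension asks for an ARMA model of order $n$ with given covariance lags $c_0,\dots,c_n$. On the integer line, positive definiteness of the Toeplitz matrix is all that is needed: the numerator can be prescribed, and it determines the denominator [1], [2]. On a finite interval one works with processes of period $2N$, and the problem becomes a circulant one [3]–[5]. Its solution is a spectrum $P/Q$ whose denominator is positive at the $2N$-th roots of unity. This is a bilateral model. To run it as a recursion one needs a factorization $Q=|a|^2$ of degree $n$, which exists only if $Q$ is also nonnegative between those points.

Picci and Zhu [6] base a nonlinear Yule–Walker algorithm and a Riccati-free smoother on such unilateral models. They call the problem *feasible* when $Q$ is positive on the whole circle, and they assume feasibility. Their positivity lemma [6, Lemma 17] concerns a fixed polynomial, whereas $Q$ changes with $N$. For fixed data, feasibility for large $N$ follows from the convergence theorem in [4], which gives no bound on $N$. The published bounds known to us concern the weaker requirement that some nonnegative circulant extension exist. They include $O(\kappa n^2)$ in [7] and $O(\kappa^{1/2}n^{5/4})$ in [8], where $\kappa$ is the condition number. Since $2N$ is the length of the observation interval, the size of $N$ decides whether the unilateral theory can be used.

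We show that, for fixed $\kappa>1$ and any prescribed numerator of bounded dynamic range, the worst-case threshold has exact order $n^\chi$, where

$$\chi=\frac4\pi\arctan\sqrt\kappa\in(1,2).\tag{1}$$

For instance, $\kappa=3$ gives $n^{4/3}$. Thus no fixed ratio $N/n$ guarantees feasibility, however close $\kappa$ is to one. The obstruction comes from prescribing the numerator, since a linear period suffices when the numerator is free.

The main tool is a growth estimate related to Steklov's problem on orthonormal polynomials. These can grow like $\sqrt n$ when the measure is only bounded below [9]. For weights between two constants, Denisov and Nazarov obtained upper and lower power bounds with different exponents [10]. Our measures are discrete, and our hypothesis concerns only the finite Toeplitz matrix. The proofs use several classical devices: Weyl discs, the growth of analytic functions with bounded argument [11], and the power eigenfunctions of the Hilbert–Carleman kernel [12]. The use of topological degree for matrix numerators follows [13], [14].

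The paper is organized as follows. Section II states the problem and the main results. Section III proves the growth estimate, Section IV deduces feasibility, and Section V shows that the exponent is sharp. Sections VI–VIII treat the integer line, vector processes and smoothing. Two technical lemmas are proved in the appendices.

### Symbols

Here $z$ is the delay, so a polynomial is called *Schur* if it has no zeros in $|z|\le1$. The measures $\lambda$ and $\nu$ are the uniform probabilities on the unit circle $\mathbb T$ and on the $2N$-th roots of unity $\mathbb T_{2N}$. The value $N=\infty$ means $\mathbb T_{2N}=\mathbb T$ and $\nu=\lambda$.

The space $\mathcal P_n$ consists of the complex polynomials of degree at most $n$, identified with their coefficient vectors. The matrix $\mathbf J$ reverses these vectors, and $p^\#=\mathbf Jp$ for real $p$. The letter $K$ denotes a positive constant that depends only on $\kappa$ and $\sigma$ and may change from line to line. We write $x\lesssim y$ for $x\le Ky$.

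## II. The feasibility problem for periodic ARMA models

Let $w$ be a white noise of unit variance on $\mathbb Z_{2N}$, with $N>n$. The unilateral model

$$\sum_{k=0}^na_ky(t-k)=\sum_{k=0}^nb_kw(t-k),\qquad t\in\mathbb Z_{2N},\tag{2}$$

has spectral density $|b|^2/|a|^2$ on $\mathbb T_{2N}$.

**Problem 1** ([6, Problem 6]). Given a real Toeplitz matrix $\mathbf T=[c_{|j-k|}]_{j,k=0}^n>0$ and a real $b\in\mathcal P_n$, find a real $a\in\mathcal P_n$ without zeros on $\mathbb T_{2N}$ such that

$$\int\zeta^{-k}\frac{|b(\zeta)|^2}{|a(\zeta)|^2}\,d\nu=c_k,\qquad k=0,\dots,n.\tag{3}$$

If $a_1,a_2$ are solutions and $D=|a_1|^2-|a_2|^2$, then (3) gives $\int|b|^2D^2|a_1a_2|^{-2}d\nu=0$. Hence $D\equiv0$. By reflecting zeros, a solvable problem therefore has exactly one *normalized* solution, meaning one with $a(0)>0$ and no zeros in $|z|<1$. Feasibility in the sense of [6] means that this solution is Schur.

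Solvability is unaffected by scaling $\mathbf T$ or $b$. Let $\mathcal T_n(\kappa)$ be the set of data with $\mathbf I\le\mathbf T\le\kappa\mathbf I$. Let $\mathcal B_n(\sigma)$ be the set of real $b\in\mathcal P_n$ with $1\le|b|^2\le\sigma$ on $\mathbb T$. We fix $\kappa>1$ and $\sigma\ge1$ and put

$$\rho=\frac{\kappa-1}{\kappa+1},\qquad\beta=\frac1\pi\arcsin\rho\in\Big(0,\frac12\Big),\qquad\text{so that}\quad\chi=1+2\beta.\tag{4}$$

**Theorem 2.**

(i) *There is a constant $K_1$, depending only on $\kappa$, such that Problem 1 has a Schur solution whenever $n\ge1$, $\mathbf T\in\mathcal T_n(\kappa)$, $b\in\mathcal B_n(\sigma)$ and $K_1\sigma n^\chi\le N\le\infty$.*

(ii) *There are $K_2$ and $n_0$, depending only on $\kappa$ and $\sigma$, with the following property. For every $n\ge n_0$, every $b\in\mathcal B_n(\sigma)$ and every $N$ with $n\log^2n\le N\le n^\chi/K_2$, there is $\mathbf T\in\mathcal T_n(\kappa)$ for which Problem 1 has no solution.*

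**Theorem 3.** *If $\mathbf T\in\mathcal T_n(\kappa)$ and $N\ge4\kappa\log(15\kappa)\,n$, then (3) holds for some pair of real Schur polynomials $a,b\in\mathcal P_n$.*

We recall the bilateral result [4, Theorem 1]. If the data are the moments of a strictly positive function on $\mathbb T_{2N}$, then they are the moments of $|b|^2/Q$ for a unique pseudo-polynomial $Q$ of degree at most $n$ that is positive on $\mathbb T_{2N}$. By Theorem 3, this $Q$ exists throughout the range of Theorem 2(ii) when $n$ is large. For the data in Theorem 2(ii) it must be negative somewhere on $\mathbb T$, since otherwise the Fejér–Riesz theorem would give a solution of Problem 1.

## III. A growth estimate for polynomials

A real measure $\mu$ on $\mathbb T$, possibly signed, *represents* $\mathbf T$ if $\int|p|^2d\mu=p^*\mathbf Tp=:\|p\|_{\mathbf T}^2$ for all $p\in\mathcal P_n$. We write $\langle f,g\rangle_\mu=\int f\bar g\,d\mu$. For a fixed $p\in\mathcal P_n$, put

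$$F_\mu(z)=\int\frac{\zeta+z}{\zeta-z}\,|p(\zeta)|^2\,d\mu(\zeta),\qquad|z|<1.\tag{5}$$

**Theorem 4.** *Let $\mu\ge0$ represent $\mathbf T\in\mathcal T_n(\kappa)$, and suppose that $\operatorname{Re}F_\mu(z)\le1$ for $|z|\le e^{-1/n}$. Then $\max_{\mathbb T}|p|^2\le K_0n^{2\beta}$, where $K_0\ge1$ depends only on $\kappa$.*

### Proof of Theorem 4

By the Carathéodory–Toeplitz theorem, $\mathbf T-\mathbf I$ and $\kappa\mathbf I-\mathbf T$ have positive representing measures. Hence $\mathbf T$ has representing measures $\mu_1\ge\lambda$ and $\mu_2\le\kappa\lambda$. The signed measure

$$\omega=\frac{\kappa\mu_1+\mu_2}{\kappa+1}$$

also represents $\mathbf T$. The next lemma places it in the central part of the Weyl disc.

**Lemma 5.** *For each $|z|<1$ there are $Z\in\mathbb C$ and $R\ge0$, with $\operatorname{Re}Z\ge R$, such that*

$$|F_\mu(z)-Z|\le R\ \text{ for all representing }\mu\ge0,\qquad|F_\omega(z)-Z|\le(\rho+2|z|^n)R.\tag{6}$$

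*Proof.* Let $\Theta_z(\zeta)=(\zeta-z)/(1-\bar z\zeta)$. All representing measures induce the same inner product on $\mathcal P_n$, and the same inner product on $\Theta_z\mathcal P_n$. Both spaces contain $\mathcal W=(\zeta-z)\mathcal P_{n-1}$. Using these inner products, write

$$p=p_0+f,\qquad\Theta_zp=p_1+g,\qquad p_0,p_1\in\mathcal W,\quad f,g\perp\mathcal W.$$

On $\mathbb T$ the kernel in (5) equals $(1+|z|^2+2z\overline{\Theta_z})/(1-|z|^2)$. Thus every representing measure satisfies

$$F_\mu(z)=Z+\frac{2z\langle f,g\rangle_\mu}{1-|z|^2},\qquad Z=\frac{(1+|z|^2)\|p\|^2+2z\langle p_0,p_1\rangle}{1-|z|^2}.$$

Put $R=2|z|\,\|f\|\,\|g\|/(1-|z|^2)$. The first part of (6) is the Cauchy–Schwarz inequality. Also $\operatorname{Re}Z\ge R$, because $\|p_0\|\|p_1\|+\|f\|\|g\|\le\|p\|^2$.

It remains to bound $\langle f,g\rangle_\omega$, and we may assume $\|f\|=\|g\|=1$. Let $f',g'$ be the components of $f,g$ orthogonal to $\mathcal W$ in $L^2(\lambda)$. Their $L^2(\lambda)$ norms are at most one, since $\mathbf T\ge\mathbf I$. They are multiples of

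$$\sum_{j=0}^n\bar z^j\zeta^j\qquad\text{and}\qquad\Theta_z\sum_{j=0}^nz^{n-j}\zeta^j=\frac{\zeta^{n+1}-z^{n+1}}{1-\bar z\zeta},$$

respectively. Comparing Taylor coefficients gives $|\langle f',g'\rangle_\lambda|\le|z|^{n+1}$.

The function $f'-g'$ differs from $f-g$ by an element of $\mathcal W$. That element is $\mu_2$-orthogonal to $f-g$ and has nonnegative square norm. Therefore

$$\int|f-g|^2d\mu_2\le\int|f'-g'|^2d\mu_2\le\kappa\int|f'-g'|^2d\lambda\le\kappa\int|f'+g'|^2d\lambda+4\kappa|z|^n\le\kappa\int|f+g|^2d\mu_1+4\kappa|z|^n.$$

Expanding the two ends gives $-\operatorname{Re}\langle f,g\rangle_\omega\le\rho+2|z|^n$. The same argument applies to every unimodular multiple of $g$, which proves the second part of (6). ∎

Now let $G=L+F_\omega-F_\mu$, where $L$ is a large constant. This function is analytic, and $G(0)=L$. The number $\xi=Z-F_\mu(z)$ satisfies $|\xi|\le R$ and $\operatorname{Re}\xi\ge R-1$, so $|\xi-R|^2\le2R$. With $S=R+L$, Lemma 5 gives

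$$\Big|\frac{G(z)}S-1\Big|\le\rho+2|z|^n+\sqrt{2/S},\qquad|z|\le e^{-1/n}.\tag{7}$$

Choose $k_0\ge1$ and $L$ so that $2e^{-k_0}+\sqrt{2/L}\le(1-\rho)/2$. On the disc $\Delta=\{|z|\le e^{-k_0/n}\}$ we then have $\operatorname{Re}G>0$ and

$$\frac{1-\rho}2S\le|G|\le2S,\qquad|\arg G|\le\pi\beta+K_3\big(|z|^n+|G|^{-1/2}\big).$$

The constant $K_3$ comes from the Lipschitz bound for $\arcsin$ on $[0,(1+\rho)/2]$ and does not depend on $L$.

To remove the last term, put $K_4=K_3/\sin(\pi\beta/2)$ and $\Psi=\log G+K_4G^{-1/2}$. Enlarge $L$ so that $K_4|G|^{-1/2}\le1$ on $\Delta$. Writing $\vartheta=|\arg G|$, we get $|\operatorname{Im}\Psi|=\vartheta-K_4|G|^{-1/2}\sin(\vartheta/2)$. Treating the cases $\vartheta\le\pi\beta$ and $\vartheta>\pi\beta$ separately yields

$$|\operatorname{Im}\Psi(z)|\le\pi\beta+K_3|z|^n,\qquad z\in\Delta.\tag{8}$$

Fix $\zeta\in\mathbb T$ and set $\psi(s)=\Psi\big(\zeta e^{-(k_0+s+\sqrt s)/n}\big)$ for $\operatorname{Re}s\ge0$. This function is bounded, continuous, and analytic in the interior. By (8), $|\operatorname{Im}\psi(it)|\le\pi\beta+K_3e^{-\sqrt{|t|/2}}$. The conjugate Poisson formula gives

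$$|\operatorname{Re}\psi(1)-\operatorname{Re}\psi(n)|\le\frac1\pi\int_{\mathbb R}|\operatorname{Im}\psi(it)|\Big(\frac{|t|}{1+t^2}-\frac{|t|}{n^2+t^2}\Big)dt\le2\beta\log n+O(1).$$

The point corresponding to $s=n$ lies in $e^{-1}\Delta$. There $|G|\le3L$, because $\operatorname{Re}G>0$ on $\Delta$ and $G(0)=L$. Since $\operatorname{Re}\Psi$ differs from $\log|G|$ by at most one, we obtain $|G|=O(n^{2\beta})$ on the circle $|z|=e^{-(k_0+2)/n}$. On that circle, subharmonicity and (6) give

$$|p(z)|^2\le\operatorname{Re}F_\lambda(z)\le\operatorname{Re}F_{\mu_1}(z)\le1+2R=O(n^{2\beta}).$$

Since $\deg p\le n$, the maximum of $|p|$ on $\mathbb T$ is larger by a factor of at most $e^{k_0+2}$. All constants depend only on $\kappa$. ∎

## IV. Proof of feasibility

If $\mu\ge0$ represents a matrix $\mathbf T\le\kappa\mathbf I$, then

$$\mu(E)\le2\kappa/n\qquad\text{for every arc }E\text{ of length }2/n.\tag{9}$$

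Indeed, let $\zeta_0$ be the midpoint of $E$. The polynomial $\sum_{j=0}^n(\bar\zeta_0\zeta)^j$ has square norm at most $\kappa(n+1)$, and its modulus on $E$ is at least $(n+1)\cos\frac12$.

Put $M^2=2K_0\sigma n^{2\beta}$ and $K_1=32\pi^2\kappa K_0$.

**Lemma 6.** *Let $K_1\sigma n^\chi\le N\le\infty$, let $a\in\mathcal P_n$, and let $P$ be a function with $1\le P\le\sigma$. If $d\mu=P|a|^{-2}d\nu$ represents $\mathbf T\in\mathcal T_n(\kappa)$, then*

$$\frac1{16\pi\kappa M}\le|a|\le M\qquad\text{on all of }\mathbb T.\tag{10}$$

*Proof.* Take $p=a$ in (5). For $|z|\le e^{-1/n}$,

$$\operatorname{Re}F_\mu(z)\le\sigma\,\frac{1+|z|^{2N}}{1-|z|^{2N}}\le2\sigma.$$

Theorem 4 gives the upper bound.

Let $\varepsilon=|a(e^{i\theta_0})|$ and $t=1/(16\pi\kappa nM^2)$, so that $\pi/N\le t\le1/n$. The arc $|\theta-\theta_0|\le t$ has $\nu$-measure at least $t/(2\pi)$. On this arc $|a|\le\varepsilon+nMt$, by Bernstein's inequality. Thus (9) implies

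$$\frac t{2\pi(\varepsilon+nMt)^2}\le\frac{2\kappa}n,$$

which is the lower bound in (10). ∎

### Proof of Theorem 2(i)

For $0\le t\le1$ let $\mathbf T_t=(1-t)\mathbf I+t\mathbf T$ and $P_t=1-t+t|b|^2$. Consider the set of $t$ for which $P_tQ^{-1}d\nu$ represents $\mathbf T_t$, for some real symmetric pseudo-polynomial $Q$ of degree at most $n$ that is positive on $\mathbb T$.

This set contains $0$, with $Q=1$. It is open by the implicit function theorem, because the Jacobian of the moment map corresponds to the negative definite form $D\mapsto-\int P_tD^2Q^{-2}d\nu$. It is closed because, after writing $Q=|a|^2$, Lemma 6 confines $Q$ to a compact set of strictly positive pseudo-polynomials. Hence it contains $1$, and the Schur factor of the corresponding $Q$ solves Problem 1. ∎

### Proof of Theorem 3

We combine the familiar radial dilation of the data with a fixed-point correction for aliasing. Put $\delta=1/(8\kappa)$ and $x=e^{-\delta/n}$. Let $\mathbf T'$ range over the real symmetric Toeplitz matrices with $\|\mathbf T'-\mathbf T\|\le1/4$. Define $\mathbf T''$ by multiplying the lag $c'_k$ by $x^{-|k|}$.

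The Fourier coefficients of $|u|$ on $[-1,1]$ have absolute sum one. Those of $e^{\delta|u|}-1$ therefore have absolute sum at most $e^\delta-1$. Multiplying the lag $k$ by $e^{i\pi jk/n}$ is a unitary conjugation. It follows that

$$\|\mathbf T''-\mathbf T'\|\le(e^\delta-1)\|\mathbf T'\|\le\tfrac14,\qquad\tfrac12\mathbf I\le\mathbf T''\le(\kappa+\tfrac12)\mathbf I.$$

Let $\mu$ be the maximum-entropy measure of $\mathbf T''$ on $\mathbb T$. Its Herglotz transform is a ratio of polynomials in $\mathcal P_n$ with Schur denominator, and it depends continuously on $\mathbf T'$. Let $\Phi(\zeta)$ be the real part of this transform at $x\zeta$. Then $\Phi=|b|^2/|a|^2$ with real Schur $a,b\in\mathcal P_n$. The Fourier coefficients of $\Phi$ are $x^{|k|}\hat\mu(k)$, and they equal $c'_k$ for $|k|\le n$.

The measure $\Phi\,d\nu$ represents a matrix $\mathbf T'+\mathbf E(\mathbf T')$, where

$$\mathbf E(\mathbf T')=\sum_{j\ne0}\big[x^{|k-l+2Nj|}\,\hat\mu(k-l+2Nj)\big]_{k,l=0}^n.$$

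By Cauchy–Schwarz, each matrix $[\hat\mu(k-l+2Nj)]$ has norm at most $\|\mathbf T''\|$. The powers of $x$ amount to a factor $x^{2N|j|}$ and a diagonal similarity with condition number $e^\delta$. Hence

$$\|\mathbf E(\mathbf T')\|\le\frac{2e^\delta(\kappa+1/2)}{e^{2\delta N/n}-1}\le\frac14.$$

By Brouwer's theorem the map $\mathbf T'\mapsto\mathbf T-\mathbf E(\mathbf T')$ has a fixed point, and at that point (3) holds. ∎

## V. Sharpness of the exponent

### The test data

Let $12\le\tau\le\tau_1:=10^5/\rho$, and put $r=e^{-\tau/n}$ and $\ell=1-r$. Define

$$\mathbf H=\Big[\frac1\pi\int_0^rs^{j+k}ds\Big]_{j,k=0}^n,\qquad\mathbf T(\tau)=\mathbf I-\rho(\mathbf{HJ}+\mathbf{JH}).\tag{11}$$

The matrix $\mathbf T(\tau)$ is real symmetric Toeplitz, with damped Hilbert matrices in its two off-diagonal corners.

**Lemma 7.** *For $n\ge2$ we have $(1-\rho)\mathbf I\le\mathbf T(\tau)\le(1+\rho)\mathbf I$. Thus $\mathbf T(\tau)/(1-\rho)\in\mathcal T_n(\kappa)$.*

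The proof is in Appendix A.

In the rest of this section, $b\in\mathcal B_n(\sigma)$, $n\log^2n\le N\le\infty$, and $n$ is large in terms of $\kappa$ and $\sigma$. We suppose that $a$ is a normalized solution for $\mathbf T=\mathbf T(\tau)$. Then $\|a\|_{\mathbf T}^2\le\sigma$, so $|a|\lesssim\sqrt n$ on the closed disc. Moreover $|a^\#|\le|a|$ there, and $a>0$ on $[0,1)$. Hence

$$p:=a+a^\#\ge0\qquad\text{on }[0,1].$$

Let $d=\mathbf Ta$. Equation (3) gives the nonlinear Yule–Walker equations of [6] in the form

$$d_k=\int\zeta^k\frac{|b|^2}a\,d\nu,\qquad d^\#_k=\int\zeta^{-k}\frac{bb^\#}a\,d\nu,\qquad0\le k\le n.\tag{12}$$

By (9) and Cauchy–Schwarz, every arc $E$ of length $2/n$ satisfies

$$\int_E|a|^{-2}d\nu\lesssim\frac1n,\qquad\int_E|a|^{-1}d\nu\lesssim\frac1n.\tag{13}$$

Summing over such arcs and using $\big|\sum_{k=0}^n(z\zeta)^k\big|\le\min\{n+1,\,2/|1-z\zeta|\}$, we obtain

$$|d(z)|+|d^\#(z)|\lesssim\log\min\Big\{n,\frac2{1-|z|}\Big\},\qquad|z|\le1.\tag{14}$$

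The function $bb^\#/a$ is analytic in the disc, and this improves (14) for $d^\#$.

**Lemma 8.** *There is a constant $K$ such that, for every fixed $t_0<1$ and all $n$ large in terms of $t_0,\kappa,\sigma$, we have $a(t)\ge1/K$ and $|d^\#(t)|\le K$ on $[0,t_0]$.*

The proof is in Appendix B. What matters below is that $K$ does not depend on $t_0$.

### Growth of the solution

**Lemma 9.** *The integral $\mathcal I=\int_0^rp(s)(1-s)^{-1}ds$ satisfies $\mathcal I\gtrsim n^\beta$. Moreover, $p(1-u)\ge\rho\mathcal I/10$ for $\ell\le u\le2\ell$.*

*Proof.* Fix $t_0=1-u_0<1$, to be chosen below, and put $\Lambda=\log(1/u_0)$. Until that choice is made, the constants do not depend on $u_0$. From (11),

$$a^\#=d^\#+\rho\mathbf Ha+\rho(\mathbf Ha^\#)^\#.$$

The $j$-th coefficient of $\mathbf Ha^\#$ is $O(\sqrt n/(j+1))$. So the last term tends to zero uniformly on $[0,t_0]$. On that interval, Lemma 8 gives

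$$(\mathbf Ha)(t)\ge\frac1\pi\int_0^ta(s)\frac{1-(st)^{n+1}}{1-st}\,ds\gtrsim\log\frac1{1-t}.$$

Since $p\ge a^\#$ and $|d^\#|\le K$ there, it follows that

$$\int_0^{t_0}\frac{p(s)}{1-s}\,ds\ge\frac{\Lambda^2}K-K\Lambda.\tag{15}$$

We now amplify this initial growth. Again from (11),

$$p=d+d^\#+\rho\mathbf Hp+\rho(\mathbf Hp)^\#.\tag{16}$$

For $s,t\in[0,r]$, the arithmetic–geometric mean inequality and $(n+1)(1-r)\ge1$ give

$$\sum_{j=0}^ns^j(t^j+t^{n-j})\ge\frac{1-(st)^{n+1}}{1-st}+(n+1)(st)^{n/2}\ge\frac1{1-st}\ge\frac1{(1-s)+(1-t)}.$$

By (14) and (16), the nonnegative function $g(u)=p(1-u)$ therefore satisfies

$$g(u)\ge\frac\rho\pi\int_\ell^1\frac{g(v)}{u+v}\,dv-K\log\frac2u,\qquad\ell\le u\le1.\tag{17}$$

Let $\mathcal C$ be the integral operator on $(0,\infty)$ with kernel $\rho/(\pi(u+v))$. Since $\rho=\sin\pi\beta$, it fixes both $u^{\beta-1}$ and $u^{-\beta}$. Hence it fixes

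$$\psi(u)=(u/u_0)^{\beta-1}-(u/u_0)^{-\beta},$$

which is positive exactly when $u<u_0$. Let $\psi_+$ be the positive part of $\psi$. Then $\mathcal C\psi_+\ge\psi$ everywhere, and $\mathcal C\psi_+(v)\gtrsim u_0/v$ for $v\ge u_0$. Removing the interval $(0,\ell)$ from the integral gives

$$\frac\rho\pi\int_\ell^{u_0}\frac{\psi(u)}{u+v}\,du\ge\psi_+(v)+\frac{u_0}{Kv}\mathbf 1_{\{v\ge u_0\}}-\frac{Ku_0}v\Big(\frac\ell{u_0}\Big)^\beta.$$

Multiply (17) by $\psi_+(u)$ and integrate over $[\ell,u_0]$. The term $\int g\psi_+$ occurs on both sides and cancels. Dividing by $u_0$ and using (15), we find

$$K(\ell/u_0)^\beta\,\mathcal I\ge\Lambda^2/K-K(1+\Lambda).$$

Choose $u_0$, depending only on $\kappa$ and $\sigma$, so that the right side is at least one. Since $\ell\le\tau_1/n$, this proves $\mathcal I\gtrsim n^\beta$.

For $\ell\le u\le2\ell$ and $v\ge\ell$ we have $u+v\le3v$. So (17) gives $g(u)\ge\rho\mathcal I/(3\pi)-K\log n\ge\rho\mathcal I/10$. ∎

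### Proof of Theorem 2(ii)

We shall move a zero of $p$ to a point halfway between two sampling frequencies. The function $X(\theta)=e^{-in\theta/2}p(e^{i\theta})$ is real. By (14) and (16),

$$X(\theta)=\frac{2\rho}\pi\int_0^rp(s)\,|k_s|\cos\Big(\frac{n\theta}2-\arg k_s\Big)ds+O(\log n),\qquad k_s=\frac{1-(se^{i\theta})^{n+1}}{1-se^{i\theta}}.\tag{18}$$

For $0\le\theta\le2\pi/n$ and $0\le s\le r$ we have $\frac13\le(1-s)|k_s|\le2$ and

$$\arg k_s=\arctan\frac{s\sin\theta}{1-s\cos\theta}+\arg\big(1-(se^{i\theta})^{n+1}\big).\tag{19}$$

The first term in (19) lies in $[0,\theta/\ell]$. The second has modulus at most $2e^{-12}$.

Taking $\theta=0$ in (18) shows that $p(1)\gtrsim n^\beta$. Suppose that $p(\zeta_0)=0$, where $\zeta_0=e^{i\theta_0}$ and $0<\theta_0\le2\pi/n$. Then the polynomial $q=p/(z-\zeta_0)$ satisfies

$$\|q\|_{\mathbf T}^2\gtrsim\frac{|q(1)|^2}n\gtrsim n^{1+2\beta}=n^\chi.\tag{20}$$

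Now let $N$ be finite, and assume that Problem 1 is solvable for $\mathbf T(\tau)$ for every $\tau\in[12,\tau_1]$. The normalized solutions are bounded, and they are bounded away from zero on $\mathbb T_{2N}$. By Hurwitz's theorem their limit points are again normalized solutions. Uniqueness then shows that $a$ depends continuously on $\tau$.

Since $N/n\to\infty$, there is an odd multiple $\theta_0$ of $\pi/(2N)$ of the form

$$\theta_0=\frac{\pi+2\eta}n,\qquad\frac\rho{4000}\le\eta\le\frac\rho{2000}.$$

At $\theta_0$ the cosine in (18) equals $\sin(\arg k_s-\eta)$. The second term in (19) is the argument of $1+s^{n+1}e^{i(2\eta+\theta_0)}$, so it lies in $[0,\eta/4]$.

For $\tau=\tau_1$ we have $\theta_0/\ell\le\eta/4$. Hence $0\le\arg k_s\le\eta/2$, and $X(\theta_0)<0$ by Lemma 9.

For $\tau=12$ we have $0\le\arg k_s\le1$ for all $s$, and $\arg k_s\ge1/8$ when $\ell\le1-s\le2\ell$. By Lemma 9, the integral in (18) is at least

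$$\Big(\frac{\rho\log2}{30}\sin\frac1{16}-2\eta\Big)\mathcal I\ge\frac{\rho\,\mathcal I}{2500}.$$

Hence $X(\theta_0)>0$.

For some intermediate $\tau$, therefore, $p$ vanishes at $\zeta_0=e^{i\theta_0}$. We have $|p|\le2|a|$ on $\mathbb T$ and $\zeta_0^{2N}=-1$. So (3) gives

$$\|q\|_{\mathbf T}^2\le4\sigma\int\frac{d\nu}{|\zeta-\zeta_0|^2}=\frac{4\sigma\cdot2N}{|1-\zeta_0^{2N}|^2}=2\sigma N.$$

Together with (20), this forces $N\gtrsim n^\chi$. Consequently, if $N\le n^\chi/K_2$ with $K_2$ large, one of the matrices $\mathbf T(\tau)/(1-\rho)$ admits no solution. ∎

## VI. Consequences on the integer line

Let $a_N$ denote the normalized solution for period $2N$. Thus $a_\infty$ solves the classical problem.

**Theorem 10.** *There is a constant $K$, depending only on $\kappa$ and $\sigma$, such that the following hold for every $b\in\mathcal B_n(\sigma)$.*

(i) *If $\mathbf T\in\mathcal T_n(\kappa)$, then $a_\infty$ has no zeros in $|z|\le1+n^{-\chi}/K$.*

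(ii) *If $\mathbf T=\mathbf T(12)/(1-\rho)$ and $n$ is large, then $a_\infty$ has a zero in $|z|\le1+Kn^{-\chi}$.*

(iii) *If $\mathbf T\in\mathcal T_n(\kappa)$ and $N\ge K_1\sigma n^\chi$, then*

$$\max_{\mathbb T}\big||a_N|^2-|a_\infty|^2\big|\le Kn^4\exp\Big(-\frac N{Kn^\chi}\Big).$$

*Proof.* Write $a=a_\infty$. By (10) and the minimum principle, $|a|\gtrsim n^{-\beta}$ on the closed disc. Bernstein's inequality gives $|a'|\lesssim n^{1+\beta}$ and $|a''|\lesssim n^{2+\beta}$ for $|z|\le1+1/n$. Hence $|a|\gtrsim n^{-\beta}$ for $|z|\le1+n^{-\chi}/K$, which proves (i).

For (ii), formulas (18) and (19) give $X(0)>0>X(2\pi/n)$. So (20) holds at some $\zeta_0$. The Blaschke product $\Theta=a^\#/a$ equals $-1$ there, and

$$n^\chi\lesssim\int\Big|\frac{\Theta(\zeta)-\Theta(\zeta_0)}{\zeta-\zeta_0}\Big|^2d\lambda=|\Theta'(\zeta_0)|\le n+2\Big|\frac{a'(\zeta_0)}{a(\zeta_0)}\Big|.$$

Thus $h:=2|a(\zeta_0)/a'(\zeta_0)|\lesssim n^{-\chi}$ and $|a'(\zeta_0)|\gtrsim n^{1+\beta}$. On the circle $|z-\zeta_0|=h$, the first-order Taylor polynomial of $a$ has modulus at least $|a'(\zeta_0)|h/2$. This exceeds the remainder, which is $O(n^{2+\beta}h^2)$, because $nh\to0$. Rouché's theorem gives the zero.

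For (iii), put $Q_N=|a_N|^2$, $Q=|a|^2$ and $D=Q_N-Q$. Both models have the same moments, so

$$\int\frac{|b|^2D^2}{QQ_N}\,d\nu=\int\frac{|b|^2D}Q\,(d\nu-d\lambda).$$

The left side is at least $M^{-4}(2n+1)^{-1}\max_{\mathbb T}|D|^2$. By the proof of (i), the integrand on the right extends analytically to the annulus $\big|\log|z|\big|\le n^{-\chi}/K$. There it is $O(M^2\max_{\mathbb T}|D|)$. The right side is the sum of its Fourier coefficients at the nonzero multiples of $2N$. Cauchy's estimates now give (iii), since $nM^6\lesssim n^4$. ∎

## VII. Generalization to the vector case

Let the lags $C_k$ be real $m\times m$ matrices, with $C_{-k}=C_k^\top$ and $\mathbf T=[C_{k-j}]_{j,k=0}^n$. For real matrix polynomials $A,B$ of degree at most $n$, condition (3) becomes

$$\int\zeta^{-k}A^{-1}BB^*A^{-*}\,d\nu=C_k,\qquad k=0,\dots,n.\tag{21}$$

A matrix polynomial is called Schur if its determinant is Schur. The case $B=bI_m$ is the one studied in [5], [6].

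**Theorem 11.** *Let $\mathbf I\le\mathbf T\le\kappa\mathbf I$.*

(i) *If $I_m\le BB^*\le\sigma I_m$ on $\mathbb T$ and $N\ge K_1\sigma n^\chi$, then (21) has a Schur solution $A$. The constant $K_1$ is that of Theorem 2.*

(ii) *If $N\ge4\kappa\log(15\kappa)\,n$, then (21) holds for some Schur pair $A,B$.*

*Moreover, Theorem 2(ii) holds in every dimension $m$ for the numerators $B=bI_m$.*

*Proof.* Let $\mathcal P_n$ now consist of row-vector polynomials, and read $|p|^2d\mu$ as $p\,d\mu\,p^*$. The matrix Carathéodory–Toeplitz theorem supplies representing measures $\mu_1\ge\lambda I_m$ and $\mu_2\le\kappa\lambda I_m$. In Lemma 5, $f'$ and $g'$ are the same scalar functions multiplied by constant rows, so the bound on their inner product is unchanged. The functions (5) remain scalar. Hence Theorem 4 holds with the same $K_0$.

Suppose that $d\mu=A^{-1}PA^{-*}d\nu$ represents $\mathbf T$, where $I_m\le P\le\sigma I_m$. Let $v$ be a unit row. Taking $p=vA$ gives $\|A\|\le M$ on $\mathbb T$. Also $v\,d\mu\,v^*\ge|Av^*|^{-2}d\nu$, and this scalar measure satisfies (9). The proof of Lemma 6, applied to $Av^*$, then gives

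$$(16\pi\kappa M)^{-2}I_m\le A^*A\le M^2I_m\qquad\text{on }\mathbb T.\tag{22}$$

Consider the open cone of matrix pseudo-polynomials $Q$ with real coefficients and degree at most $n$ that are positive definite on $\mathbb T$. By the matrix Fejér–Riesz theorem, $Q=A^*A$ for a unique real Schur $A$ with $A(0)>0$, and $A$ depends continuously on $Q$. Put $\mathbf T_t=(1-t)\mathbf I+t\mathbf T$ and $P_t=(1-t)I_m+tBB^*$. Let $\mathcal F_t(Q)$ be the pseudo-polynomial whose coefficients are the lags of $\mathbf T_t$ minus those of $A^{-1}P_tA^{-*}d\nu$.

By (22), the zeros of all the maps $\mathcal F_t$ lie in one compact subset of the cone. The map $\mathcal F_0$ is the gradient of $\int(\operatorname{tr}Q-\log\det Q)\,d\nu$, whose Hessian is positive definite. Its only zero is $Q=I_m$, so its degree is one. By homotopy invariance $\mathcal F_1$ has a zero, which proves (i).

For (ii), repeat the proof of Theorem 3 with block matrices. All norm estimates are unchanged. The maximum-entropy Herglotz transform is a left matrix fraction of degree at most $n$ with Schur denominator. Its Hermitian part at $x\zeta$ therefore has the form $A^{-1}BB^*A^{-*}$.

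Finally, take $B=bI_m$ and $C_k=c_kI_m$, with the scalar data of Theorem 2(ii). Suppose that two solutions give $Q_i=A_i^*A_i$, and put $D=Q_1-Q_2$. Then (21) yields $\int|b|^2\operatorname{tr}(DQ_1^{-1}DQ_2^{-1})\,d\nu=0$, so $D=0$. Any such $Q$ is therefore invariant under all orthogonal conjugations, and so it is a nonnegative scalar pseudo-polynomial times $I_m$. Factoring it would solve the scalar problem, which is impossible. ∎

## VIII. Consequences for finite-interval smoothing

Let a periodic signal $x$ have spectral density $|b|^2Q^{-1}$. Suppose that we observe $Cx(t)+v(t)$, where $v$ is an independent white noise with covariance $V>0$. The two-sweep smoother of [6, Section VI] requires a polynomial spectral factor of degree $n$ of

$$\hat Q=Q+|b|^2C^\top V^{-1}C.$$

**Corollary 12.** *Let $Q$ be obtained by matching data with $\mathbf I\le\mathbf T\le\kappa\mathbf I$ and a numerator $b\in\mathcal B_n(\sigma)$. If $N\ge K_1\sigma n^\chi$, the factor exists for every pair $(C,V)$. For the data of Theorem 2(ii) and large $n$, it fails to exist when $C=1$ and $V$ is sufficiently large.*

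*Proof.* In the first case $\hat Q\ge Q>0$ on $\mathbb T$, by Theorem 11. In the second case $Q$ exists and is negative somewhere on $\mathbb T$, as shown in Section II. The same is then true of $\hat Q$ for large $V$. ∎

## IX. Conclusion

When the condition number of the data and the dynamic range of a prescribed scalar numerator are bounded, unilateral circulant covariance extension needs a period of exact order $n^{(4/\pi)\arctan\sqrt\kappa}$ in the worst case. This is also the order of the longest time constant of the corresponding scalar model on the integer line. An unrestricted numerator adapted to the data reduces the period to order $n$. We have not determined the best dependence of the constants on $\kappa$ and $\sigma$, nor a lower bound for each individual matrix numerator.

## Appendix A. Proof of Lemma 7

Let $\xi_k=(k+\frac12)^{-1/2}$ and $\xi(s)=\sum_{k\ge0}\xi_ks^k$. By convexity, as in the classical proof of Hilbert's inequality [12],

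$$\int_0^1s^j\xi(s)\,ds=\sum_{k\ge0}\frac{\xi_k}{j+k+1}\le\int_0^\infty\frac{u^{-1/2}\,du}{j+\frac12+u}=\pi\xi_j.$$

Define $w\in\mathcal P_n$ by $w_k=\max(\xi_k,\xi_{n-k})$. Then $\mathbf Jw=w$ and $w(1)\le4\sqrt n$. Also $w(s)\le\xi(s)+s^{n/2}w(1)$ on $[0,1]$. For $j\le n/2$ it follows that

$$\pi\big((\mathbf{HJ}+\mathbf{JH})w\big)_j=\int_0^r(s^j+s^{n-j})w(s)\,ds\le\int_0^rs^j\xi(s)\,ds+\frac{16e^{-\tau/2}}{\sqrt n}.$$

On $[e^{-1/n},1]$ we have $s^j\xi(s)\ge e^{-3/2}\sqrt n$. Hence

$$\int_r^1s^j\xi(s)\,ds\ge\frac{e^{-3/2}}{2\sqrt n}>\frac{16e^{-6}}{\sqrt n}.$$

By symmetry, $(\mathbf{HJ}+\mathbf{JH})w\le w$ in every coordinate. This matrix is symmetric with nonnegative entries, so Schur's test shows that its norm is at most one. ∎

## Appendix B. Proof of Lemma 8

Put $\varepsilon=1-t_0$, $x=e^{-\varepsilon/n}$ and $\tilde a(z)=a(x^2z)$. Constants written $K_\varepsilon$, and the $o(1)$ terms as $n\to\infty$, may depend on $\varepsilon$. The other constants do not.

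For $|\alpha|\ge1$, $|\zeta|=1$ and $0<s\le1$, we have $|s\zeta-\alpha|^2\ge s|\zeta-\alpha|^2$. Applying this to the zeros of $a$ gives

$$|a(s\zeta)|\ge s^{n/2}|a(\zeta)|.\tag{23}$$

In particular $|\tilde a|\ge|a|/e$ on $\mathbb T$. Since $|a_k-\tilde a_k|\le2\varepsilon|a_k|$,

$$\int\Big|\frac1a-\frac1{\tilde a}\Big|\,d\nu\le e\int\frac{|a-\tilde a|}{|a|^2}\,d\nu\le e\,\|a-\tilde a\|_{\mathbf T}\,\|1\|_{\mathbf T}\lesssim\varepsilon.\tag{24}$$

By (13), every arc of length $2/n$ contains a point $\zeta$ with $|a(\zeta)|\gtrsim1$. By (23), also $|a(x\zeta)|\gtrsim1$. Every point of the circle $|z|=x$ lies within hyperbolic distance $K_\varepsilon$ of such a point $x\zeta$. Harnack's inequality for the positive harmonic function $\log(K\sqrt n/|a|)$ now gives $|1/a|\le n^{K_\varepsilon}$ on $|z|\le x$.

Let $W$ be either $1/\tilde a$ or $bb^\#/\tilde a$. It is bounded by $n^{K_\varepsilon}$ on $|z|\le1/x$, so its Taylor coefficients satisfy $|W_k|\le n^{K_\varepsilon}e^{-\varepsilon k/n}$. As $N\ge n\log^2n$, it follows that

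$$\int\zeta^{-k}W\,d\nu=W_k+o(1)\qquad\text{uniformly for }|k|\le n,$$

where $W_k=0$ for $k<0$. By (13) and (23), these integrals are also bounded uniformly over all integers $k$. Therefore, uniformly for $0\le t\le t_0$,

$$\sum_{k=0}^nt^k\int\zeta^{-k}W\,d\nu=W(t)+o(1)=\int\frac{1-t^2}{|\zeta-t|^2}\,W\,d\nu+o(1).\tag{25}$$

For large $n$ the Poisson kernel varies by a bounded factor on arcs of length $2/n$. So (13) and (23) bound the last integral by a constant $K$ independent of $t_0$.

Take $W=bb^\#/\tilde a$. By (12) and (24), the left side of (25) differs from $d^\#(t)$ by at most $K\varepsilon/(1-t_0)=K$. This proves $|d^\#(t)|\le K$.

Taking $W=1/\tilde a$ gives $a\ge1/K$ on $[0,x^2t_0]$. Since $x\to1$, applying this with $\sqrt{t_0}$ in place of $t_0$ covers $[0,t_0]$. ∎
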